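# Gap and Delay Tolerances for the Stability of Suboptimal Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a network with Poisson flow arrivals, exponential file sizes, and a compact convex rate region, in which the rates approximately maximize utility for an outdated state. Lan, Lin, Chiang, and Lee analyzed this model for bounded information delay and smooth utilities subject to sign and curvature conditions. We assume only that each utility is concave and nondecreasing, with infinite slope at zero. We prove stability whenever, in large states, the allocation has at least the utility of a fixed feasible rate vector that strictly exceeds the load, and the delay is below an explicit tolerance that tends to infinity with the state. Queue lengths then have exponential tails, with a guaranteed exponent that does not depend on the utilities. Maximum stability also holds for random gaps and delays whose time-averaged distributions are tight, even if their means are infinite. For α-fair utilities, it holds when the gap is $o(|x|^\alpha)$ and the delay is $o(|x|)$, where $|x|$ is the number of flows. Neither order can be improved over the class of all networks.

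**Index Terms**—Flow-level stability, information delay, Lyapunov functions, network utility maximization.

## I. INTRODUCTION

Network utility maximization (NUM) describes rate control as the solution of a concave program [1]. When flows arrive and depart at random [2], the program changes with the population, and the first question is whether the population remains stable. For exponential file sizes and the α-fair utilities of [3], exact maximization stabilizes every load in the interior of the rate region [4], [5].

A real controller stops before it converges and works with old measurements. Lan, Lin, Chiang, and Lee [6] described these two defects by a *utility gap* and an *information delay*. Their main theorem asserts maximum stability if the delay is uniformly bounded and the gap is negligible relative to the optimal utility. It assumes twice differentiable utilities that have a common sign and satisfy $zU_i''(z)/U_i'(z)\ge -s$. This leaves open which utilities can be used, and how large the gap and the delay can be.

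For exact maximization without delay, Ye [7] treated smooth utilities under additional regularity conditions. Shneer and Stolyar [8] treated objectives $\sum_i g(x_i)h(\phi_i)$ with $g(n+1)/g(n)\to1$. Shah, Tsitsiklis, and Zhong [9] proved exponential tails for α-fair policies. Imperfect scheduling and unconverged dual algorithms were studied in [10], [11]. In packet-level MaxWeight scheduling, throughput is known to survive sublinear weight errors [12], bounded delays [13], [14], and update intervals that are sublinear in the backlog [15]. A separate line of work concerns general file sizes under exact fair sharing [16]–[18]. We do not pursue that direction.

We keep the traffic model of [6] and obtain the following results.

- **Utilities.** Concavity, monotonicity, and infinite slope at zero suffice. The utilities may differ between classes, have kinks, change sign, and be arbitrarily steep. We know of no published stability theorem in this generality, even for zero gap and zero delay.
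- **Gap.** We compare the gap with the utility that would be lost by shrinking the rate region by a factor $\gamma$. A gap of this size guarantees the fraction $\gamma$ of the stability region, and in the worst case no more. The comparison also repairs the main theorem of [6], which is false without a further hypothesis (Proposition 1).
- **Delay.** The delay may grow with the state up to an explicit tolerance. It may instead be random with tight time-averaged distributions, with no moment condition. Conversely, a monotone, superlogarithmic, at most linear delay budget that violates the tolerance for a fixed pair of utilities destabilizes a suitably chosen two-class link (Theorem 3).
- **Strength of stability.** When the gap and delay bounds hold in all large states, we obtain exponential moments and a mean draining time linear in the initial state. The exponent and the linear coefficient do not depend on the utilities.

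Section II defines the utilities and the gap. Section III states the stability theorem, its converses, and some examples. Section IV concludes, and the Appendix contains the proofs.

We write $|x|=\sum_i|x_i|$, and $e_i$ for the $i$th unit vector. The relations $\preceq$ and $\prec$ mean weak and strict inequality in every component. For a concave function $U$, the symbol $U'$ denotes the right derivative.

## II. UTILITY MAXIMIZATION AND GAP

There are $N$ flow classes. In state $x\in\mathbb Z_+^N$, the $x_i$ flows of class $i$ share a total rate $\phi_i$ equally. The vector $\phi$ belongs to a rate region $\mathcal R\subset[0,\psi]^N$. This region is compact, convex, and coordinate-convex, and it contains a strictly positive vector. Put

$$\check{\mathcal R}=\{\rho\succeq0:\ \rho\prec\nu\text{ for some }\nu\in\mathcal R\}.$$

Our standing assumption on the utilities is the following.

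**(U)** Each $U_i:(0,\infty)\to\mathbb R$ is concave and nondecreasing, and $U_i'(z)\to\infty$ as $z\downarrow0$.

We set $U_i(0)=U_i(0+)\in[-\infty,\infty)$. The weighted α-fair utilities, with $U_i'(z)=w_iz^{-\alpha}$ and $w_i,\alpha>0$, satisfy (U). We normalize them as $w_iz^{1-\alpha}/(1-\alpha)$, or as $w_i\log z$ when $\alpha=1$.

The total utility, its optimal value, and the gap of an allocation are

$$W(x,\phi)=\sum_{i:x_i>0}x_iU_i\!\left(\frac{\phi_i}{x_i}\right),\quad W^*(x)=\max_{u\in\mathcal R}W(x,u),\quad \Delta(x,\phi)=W^*(x)-W(x,\phi).\tag{1}$$

For $0<\gamma<1$, the utility lost by shrinking the rate region is

$$\Gamma_\gamma(x)=W^*(x)-\max_{u\in\gamma\mathcal R}W(x,u).\tag{2}$$

Unlike $|W^*(x)|$, this quantity is unchanged when constants are added to the utilities. Such constants have no effect on the allocation problem.

## III. INFORMATION DELAY AND STABILITY

Class-$i$ flows arrive in a Poisson process of rate $\lambda_i$ and have exponential sizes of mean $1/\mu_i$. The load is $\rho_i=\lambda_i/\mu_i$. The initial state is deterministic, and we set $x(t)=x(0)$ for $t<0$.

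A *policy* consists of rates $\phi(t)\in\mathcal R$ and finite delays $\tau_i(t)\ge0$, progressively measurable with respect to a filtration. In this filtration, the arrival and departure processes have no common jumps, and their intensities are $\lambda_i$ and $\mu_i\phi_i(t)\mathbf 1_{\{x_i(t)\ge1\}}$. Thus rates and delays may be randomized and may depend on the whole past, but they cannot use future arrivals or residual file sizes. Define

$$\hat x_i(t)=x_i(t-\tau_i(t)),\qquad \tau(t)=\max_i\tau_i(t),\qquad \Delta(t)=\Delta(\hat x(t),\phi(t)).$$

As in [6], the network is *stable* if there is a positive nondecreasing function $f$ with $f(y)\to\infty$ such that

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\sum_i f(x_i(t))\,dt<\infty.\tag{3}$$

For events $\mathcal B(t)$, write

$$\overline{\mathbb P}(\mathcal B(t))=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\mathcal B(t))\,dt .$$

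### A. Sufficient Condition for Maximum Stability

For $y>0$ and $K>1$, let

$$J(y)=\max_iU_i'(1/y),\qquad M_K(x)=\max_{j:x_j\ge1}U_j'(K/x_j),$$

with $M_K(0)=0$. The *delay tolerance* is

$$D_K(x)=\sup\{d>0:\ K\,J(Kd)\le M_K(x)\},\qquad \sup\emptyset=0.\tag{4}$$

Informally, the flows that can accumulate during one delay must have a small marginal utility compared with the largest marginal utility in the network. By (U), $M_K(x)\to\infty$ as $|x|\to\infty$. Hence $D_K(x)\to\infty$ as well.

Given a benchmark vector $\nu$ and a constant $K$, define the event of a violation in a large state:

$$\mathcal V_n(t)=\{|\hat x(t)|>n,\ \Delta(t)>\Delta(\hat x(t),\nu)\}\ \cup\ \{|x(t)|>n,\ \tau(t)>D_K(x(t))\}.\tag{5}$$

**Theorem 1:** Let $\rho\prec\nu\in\mathcal R$. There are constants $K>1$ and $C,\beta>0$, depending only on $N,\lambda,\mu,\psi,\nu$, such that the following hold for all utilities satisfying (U), all policies, and all initial states.

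(i) We have

$$\lim_{n\to\infty}\overline{\mathbb P}(|x(t)|>n)\le C\lim_{n\to\infty}\overline{\mathbb P}(\mathcal V_n(t)).\tag{6}$$

If the right side is zero, the network is stable.

(ii) Suppose that, for some $n_0$, almost surely $\mathcal V_{n_0}(t)$ never occurs. Then

$$\sup_{t\ge0}\mathbb E\,e^{\beta|x(t)|}<\infty .$$

Moreover, the mean time to reach $\{|x|\le n_1\}$ is at most $C(1+|x(0)|)$. Here $n_1$ depends only on $n_0$, the utilities, and the parameters listed above.

The main obstacle is that the customary Lyapunov function, whose increments have the form $U_i'(\text{const}/x_i)/\mu_i$, is unusable under (U). For $U'(z)=\exp(z^{-2})$, it has positive drift in all large states of a stable M/M/1 queue. We replace it by a Lipschitz function whose gradient has nearly the same direction (Lemma 1). We then show that the gap condition gives a drift inequality simultaneously at every point near the observed state (Lemma 2). This allows us both to absorb the delay and to smooth the function.

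To state a result on maximum stability, consider two conditions on the gap and two on the delay.

- **G1:** For each $\gamma\in(0,1)$ there is a constant $n$ such that $\Delta(t)\le\Gamma_\gamma(\hat x(t))$ whenever $|\hat x(t)|>n$.
- **G2:** $\overline{\mathbb P}(\Delta(t)>a)\to0$ as $a\to\infty$.
- **T1:** For each $K>1$ there is a constant $n$ such that $\tau(t)\le D_K(x(t))$ whenever $|x(t)|>n$.
- **T2:** $\overline{\mathbb P}(\tau(t)>a)\to0$ as $a\to\infty$.

**Corollary 1:** Assume (U) and let $\rho\in\check{\mathcal R}$. If G1 or G2 holds, and T1 or T2 holds, then the network is stable. Under G1 and T1, the conclusions of Theorem 1(ii) hold. Uniformly bounded gaps satisfy G1, and uniformly bounded delays satisfy T1.

*Remark 1:* Suppose that there is no delay and that $\phi$ is a function of the state satisfying G1. Then $x(t)$ is a Markov chain that returns to a finite set in finite mean time. It is therefore positive recurrent if it is irreducible. This covers exact maximization for every family of utilities satisfying (U).

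The gap condition of [6, Theorem 1] is

$$\Delta(x,\phi(x))=o(|W^*(x)|)\quad\text{as }|x|\to\infty.\tag{7}$$

The next result relates it to G1.

**Proposition 1:**

(a) Assume (U), and suppose that $|U_i(z)|\le\Theta\,zU_i'(z)$ for some $\Theta>0$, all $i$, and all $z\in(0,\psi]$. Then (7) implies G1.

(b) There is an unstable one-class network with zero delay and $\rho\in\check{\mathcal R}$ that satisfies (7) and all the assumptions on utilities in [6].

The hypothesis of (a) holds for α-fair utilities with $\alpha\ne1$. Whenever it holds, Corollary 1 contains and strengthens [6, Theorem 1]. By (b), that theorem does need an additional hypothesis.

### B. The Achievable Stability Region

A larger gap reduces the region that can be guaranteed. We determine the worst case, up to boundary points, for two families of gap budgets. Part (a) is analogous to the guarantee for imperfect scheduling in [10].

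**Theorem 2:**

(a) Assume (U) and fix $\gamma\in(0,1)$. Suppose that T1 or T2 holds and that $\Delta(t)\le\Gamma_\gamma(\hat x(t))$ whenever $|\hat x(t)|$ exceeds some constant. Then the network is stable if $\rho\in\gamma\check{\mathcal R}$. Some zero-delay policy with this gap bound is unstable for every $\rho\notin\gamma\mathcal R$.

(b) Let the utilities be weighted α-fair. Let $\Gamma:\mathbb R_+^N\to\mathbb R_+$ be continuous and homogeneous of degree $\alpha$, and put

$$\mathcal S_\Gamma=\{\nu\in\mathcal R:\ \nu\succ0,\ \Delta(x,\nu)\ge\Gamma(x)\text{ for all }x\in\mathbb R_+^N\}.$$

If $\rho\prec\nu$ for some $\nu\in\mathcal S_\Gamma$, then every policy that satisfies $\Delta(t)\le\Gamma(\hat x(t))$ and T1 or T2 is stable. If $\rho\succ0$ and $\rho\in\mathcal R\setminus\mathcal S_\Gamma$, then some zero-delay policy with this gap bound is unstable from some initial state.

### C. Limit on the Information Delay

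By (4), a delay $d$ exceeds $D_K(ye_j)$ only if $KU_i'(1/(Kd))>U_j'(K/y)$ for some class $i$. We now show that such an inequality, if it persists for a fixed pair of utilities, can cause instability even with zero gap.

**Theorem 3:** Let $U_1,U_2$ satisfy (U); they may be equal. Let $d:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $d(y)\le y$ and $d(y)/\log y\to\infty$. Suppose that, for some $K>1$ and all large $y$,

$$K\,U_2'\!\left(\frac1{Kd(y)}\right)\ge U_1'\!\left(\frac Ky\right).\tag{8}$$

Then there is a two-class network with rate region $\{\phi\succeq0:\phi_1/c_1+\phi_2/c_2\le1\}$ and with $\rho_1/c_1+\rho_2/c_2=5/8$ that has the following property. For some initial state and some policy satisfying

$$\Delta(t)=0,\qquad\tau_1(t)=0,\qquad\tau_2(t)\le d(x_1(t)),$$

the queue $x_1(t)$ grows linearly with positive probability.

*Remark 2:* The capacities and traffic rates in Theorem 3 depend on $K$. The theorem therefore limits delay conditions that are to hold for all networks. A particular network may tolerate more.

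### D. Examples

*1) Weighted α-fairness.* Here $\Gamma_\gamma(x)=|1-\gamma^{1-\alpha}|\,|W^*(x)|$ for $\alpha\ne1$, and $\Gamma_\gamma(x)=\log(1/\gamma)\sum_iw_ix_i$ for $\alpha=1$. Both are of order $|x|^\alpha$, with a coefficient that vanishes as $\gamma\uparrow1$. Thus G1 means $\Delta=o(|\hat x|^\alpha)$, and any budget $\delta|\hat x|^\alpha$ with $\delta>0$ can lose part of the region. Theorem 2(a) gives the following exact factors.

| Exponent | Gap budget | Worst-case factor $\gamma$ |
|---|---|---|
| $\alpha<1$ | $\delta\lvert W^*\rvert$, $0<\delta<1$ | $(1-\delta)^{1/(1-\alpha)}$ |
| $\alpha=1$ | $\delta\sum_iw_ix_i$, $\delta>0$ | $e^{-\delta}$ |
| $\alpha>1$ | $\delta\lvert W^*\rvert$, $\delta>0$ | $(1+\delta)^{-1/(\alpha-1)}$ |

The first row agrees with [6, Theorem 2]. The last is strictly larger than the factor $(1-\delta)^{1/|1-\alpha|}$ in the proof of that theorem, and it also covers $\delta\ge1$.

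Condition T1 means $\tau=o(|x|)$. Theorem 3 applies to $d(y)=\delta y$ for every $\delta\in(0,1]$, so this order cannot be improved in general.

*2) Class-dependent exponents.* Let $U_i'(z)=w_iz^{-\alpha_i}$ and $\bar\alpha=\max_i\alpha_i$. Then T1 means

$$\tau=o\Big(\max_jx_j^{\alpha_j/\bar\alpha}\Big).$$

If $\alpha_1<\alpha_2$, Theorem 3 applies to $d(y)=\delta y^{\alpha_1/\alpha_2}$ for $y\ge1$ and $\delta\in(0,1]$, with $d=0$ on $[0,1)$. Hence mixing fairness exponents can make a sublinear delay destabilizing.

*3) Heavy-tailed updates.* Suppose that the state is sampled at the epochs of an independent renewal process whose interval $S$ has finite positive mean. The renewal reward theorem gives $\overline{\mathbb P}(\tau(t)>a)=\mathbb E(S-a)^+/\mathbb ES$, so T2 holds. This includes the case $\mathbb ES^2=\infty$, in which the long-run mean delay is infinite.

## IV. CONCLUDING REMARKS

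With exponential file sizes, flow-level stability of suboptimal NUM needs no smoothness, sign, or curvature assumption on the utilities. The relevant scale for the gap is the utility lost by shrinking the rate region, and the relevant scale for the delay is given by (4).

Several questions remain. Our constants deteriorate exponentially with the number of classes, and we have not tried to optimize them. We have not determined the largest tolerable delay for a fixed network. It would also be useful to know whether Theorem 1(i) extends to general file sizes.

## APPENDIX: PROOFS

Appendix A proves two deterministic lemmas. Appendix B derives Theorem 1 from a drift estimate, which is proved in Appendix C. Appendixes D–F prove the remaining results.

Three of the ideas used below come from earlier work. Linearizing the utility at a vector above the load is the method of Bonald and Massoulié [5]. Smoothing a Lyapunov function by convolution appears, for example, in Dupuis and Williams [19]. The passage from bounded jumps and negative drift to exponential moments follows Hajek [20], and was applied to α-fair networks in [9].

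### A. Useful Lemmas

**Lemma 1:** Let $g_1,\dots,g_N:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Put $m(z)=\max_ig_i(z_i)$, and let $0<\eta<1$. There is a function $L$ on $(0,\infty)^N$ that is 1-Lipschitz for $|\cdot|$ and satisfies

$$\eta^{N-1}|z|\le L(z)\le|z|.\tag{9}$$

Moreover, for almost every $z$ there is $a(z)\in[\eta^{N-1},1]$ such that, for all $i$,

$$0\le\partial_iL(z)\le1,\qquad\left|\partial_iL(z)-a(z)\frac{g_i(z_i)}{m(z)}\right|\le\eta\,a(z).\tag{10}$$

*Proof:* Put $\kappa_n=\eta^{n-1}$ and

$$G_i(y)=\int_0^yg_i(u)\,du,\qquad B_i(s)=\int_0^\infty g_i(u)\mathbf 1_{\{g_i(u)\le s\}}\,du .$$

The function $B_i$ is finite, nondecreasing, and right-continuous, and it vanishes for $s<1$. Its left limit $B_i(s-)$ is the same integral over $\{g_i<s\}$.

For $\theta\in(0,\infty)^N$, let $n(\ell)=\#\{i:\theta_i>\ell\}$. Define

$$F(z,\theta)=\sum_i\left[\frac{G_i(z_i)}{\theta_i}+\int_0^{\theta_i}B_i(\kappa_{n(\ell)}\ell)\,\frac{d\ell}{\ell^2}\right],\qquad L(z)=\inf_\theta F(z,\theta).$$

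*Bounds and existence of a minimizer.* For a constant $\kappa>0$, Fubini's theorem gives

$$\frac{G_i(z_i)}{\theta_i}+\int_0^{\theta_i}B_i(\kappa\ell)\frac{d\ell}{\ell^2}
=\int_0^{z_i}\max\Big\{\kappa,\frac{g_i(u)}{\theta_i}\Big\}du+\int_{z_i}^\infty\Big(\kappa-\frac{g_i(u)}{\theta_i}\Big)^+du .$$

This expression is at least $\kappa z_i$, with equality at $\theta_i=g_i(z_i)/\kappa$. It tends to infinity as $\theta_i\to0$ or $\theta_i\to\infty$. Since $\kappa_N\le\kappa_{n(\ell)}\le1$ for $\ell<\theta_i$, we obtain (9). Since $F$ is continuous in $\theta$, the infimum is attained. Fix a minimizer $\theta$.

*Raising one coordinate.* Let $n_j=\#\{i:\theta_i>\theta_j\}$, and raise $\theta_j$ by a small $s>0$. On $[\theta_j,\theta_j+s)$, the value of $n(\ell)$ changes from $n_j$ to $n_j+1$. Elsewhere it is unchanged. The terms with $i\ne j$ cannot increase, so minimality gives

$$0\le\int_{\theta_j}^{\theta_j+s}\big[B_j(\kappa_{n_j+1}\ell)-G_j(z_j)\big]\frac{d\ell}{\ell^2}.$$

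Dividing by $s$ and letting $s\downarrow0$ yields

$$G_j(z_j)\le B_j(\kappa_{n_j+1}\theta_j).\tag{11}$$

In particular $\theta_j\ge1$, because $G_j(z_j)>0$. The infimum may therefore be restricted to $\theta\in[1,\infty)^N$. The corresponding functions $F(\cdot,\theta)$ are uniformly Lipschitz on bounded sets, so $L$ is locally Lipschitz.

*Lowering the largest coordinates.* Let $\theta^*=\max_i\theta_i$, $S=\{i:\theta_i=\theta^*\}$, and $k=\#S$. Lowering all coordinates in $S$ by a small $s>0$ gives

$$0\le\int_{\theta^*-s}^{\theta^*}\sum_{i\in S}\big[G_i(z_i)-B_i(\kappa_k\ell)\big]\frac{d\ell}{\ell^2}.$$

Hence

$$\sum_{i\in S}G_i(z_i)\ge\sum_{i\in S}B_i\big((\kappa_k\theta^*)-\big).\tag{12}$$

*The gradient.* For almost every $z$, the function $L$ is differentiable at $z$ and each $g_i$ is continuous at $z_i$. Fix such a point. By continuity, $g_i(z_i)>s$ implies $G_i(z_i)>B_i(s)$, and $g_i(z_i)<s$ implies $G_i(z_i)<B_i(s-)$. Thus (11) and (12) give

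$$g_j(z_j)\le\kappa_{n_j+1}\theta_j\ \text{ for all }j,\qquad\max_{i\in S}g_i(z_i)\ge\kappa_k\theta^*.\tag{13}$$

The function $F(\cdot,\theta)-L$ has a minimum at $z$, so $\partial_iL(z)=g_i(z_i)/\theta_i\in[0,1]$. This also proves that $L$ is 1-Lipschitz.

Set $a(z)=m(z)/\theta^*$. By (13), $a(z)\in[\kappa_k,1]$. For $i\in S$, we have $\partial_iL(z)=a(z)g_i(z_i)/m(z)$. For $j\notin S$, we have $n_j\ge k$, and hence

$$0\le a(z)\frac{g_j(z_j)}{m(z)}=\frac{g_j(z_j)}{\theta^*}\le\partial_jL(z)\le\kappa_{k+1}\le\eta\,a(z).$$

This proves (10). ∎

For $\rho\prec\nu\in\mathcal R$, put

$$\epsilon=\tfrac13\min_i(\nu_i-\rho_i),\qquad\sigma_i=\nu_i-\epsilon.\tag{14}$$

**Lemma 2:** Assume (U). Let $x,\hat x\in\mathbb Z_+^N$, $z\in(0,\infty)^N$, and $r>0$ satisfy $|x_i-z_i|\le r$ and $|\hat x_i-z_i|\le r$ for all $i$. Suppose that $\phi\in\mathcal R$ and $W(\hat x,\phi)\ge W(\hat x,\nu)$. Then the weights $p_i=U_i'(\sigma_i/z_i)$ satisfy

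$$\sum_ip_i\big(\rho_i-\phi_i\mathbf 1_{\{x_i\ge1\}}\big)\le-\epsilon\sum_ip_i+2N\psi\,J(2\psi r/\epsilon^2).\tag{15}$$

*Proof:* Let $b=\psi r/\epsilon\ge r$, $E=J(2b/\epsilon)$, and $I=\{i:z_i>b\}$.

For $i\in I$, both $x_i$ and $\hat x_i$ are positive. The rate $y_i=\sigma_i\hat x_i/z_i$ satisfies $|y_i-\sigma_i|\le\epsilon$, so $\rho_i+\epsilon\le y_i\le\nu_i$. It is chosen so that $y_i/\hat x_i=\sigma_i/z_i$ exactly, and for this reason no regularity of $U_i'$ is needed. Monotonicity and concavity give

$$\hat x_i\Big[U_i\Big(\frac{\phi_i}{\hat x_i}\Big)-U_i\Big(\frac{\nu_i}{\hat x_i}\Big)\Big]
\le\hat x_i\Big[U_i\Big(\frac{\phi_i}{\hat x_i}\Big)-U_i\Big(\frac{y_i}{\hat x_i}\Big)\Big]
\le p_i(\phi_i-y_i)\le p_i(\phi_i-\rho_i-\epsilon).$$

For $i\notin I$ with $\hat x_i\ge1$, we have $\hat x_i\le2b$. The leftmost expression above is then at most $U_i'(\nu_i/\hat x_i)(\phi_i-\nu_i)\le\psi E$.

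Summing these bounds and using $W(\hat x,\phi)\ge W(\hat x,\nu)$, we get

$$\sum_{i\in I}p_i(\rho_i+\epsilon-\phi_i)\le N\psi E.$$

Finally, $p_i\le E$ for $i\notin I$, so $\sum_{i\notin I}p_i(\rho_i+\epsilon)\le N\psi E$. Adding the last two inequalities proves (15). ∎

### B. Proof of Theorem 1

*Proof:* We construct a process with bounded jumps whose drift is negative except in a bounded set or during a violation. Both parts of the theorem follow by applying suitable test functions to it.

*Choose the constants.* With $\epsilon$ and $\sigma_i$ as in (14), set

$$\Lambda=\sum_i(\lambda_i+\mu_i\psi),\qquad\eta=\frac{\epsilon\mu_{\min}}{4\Lambda}\le\frac14,\qquad c=\Lambda\eta^N,\qquad H=2\eta^{-N},$$

$$K=\max\Big\{\psi,\ \frac{4N}\eta,\ \frac{8\psi\Lambda}{\epsilon^2},\ 2\sqrt\Lambda\Big\}.\tag{16}$$

None of these depends on the utilities. Note that $c\le\Lambda/4$ and $\Lambda/H=c/2$.

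*Construct the Lyapunov process.* Apply Lemma 1 to

$$g_i(y)=1+U_i'(\sigma_i/y)/\mu_i .$$

For $x\succeq0$, let $\tilde L(x)$ be the average of $L$ over the cube $x+(0,H)^N$. Then $\tilde L$ is 1-Lipschitz and

$$\eta^{N-1}|x|\le\tilde L(x)\le|x|+NH.\tag{17}$$

Let $\Pi(t)$ count all arrivals and departures in $(0,t]$. Its intensity is at most $\Lambda$. Define

$$Q(t)=\sup_{0\le s\le t}\{\Pi(t)-\Pi(s)-2\Lambda(t-s)\}.$$

This process starts at zero, increases by one at each jump of $\Pi$, and otherwise decreases at rate $2\Lambda$ while positive. However the delays are chosen,

$$|\hat x(t)-x(t)|\le2\Lambda\tau(t)+Q(t).\tag{18}$$

Let $\chi(0)=0$ and $\chi'(q)=2\min\{q/H,1\}$, and put

$$Z(t)=\tilde L(x(t))+\chi(Q(t)).$$

The jumps of $Z$ have absolute size at most $3$.

For a process $Y$, write $\mathcal AY$ for its drift, so that $Y(t)-\int_0^t\mathcal AY(s)\,ds$ is a martingale. The drift is the derivative between jumps plus the sum of the possible jumps weighted by their intensities. All the martingales used below are integrable, because $0\le Z(t)\le Z(0)+3\Pi(t)$ and $\Pi(t)$ has all exponential moments.

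**Lemma 3:** For every $n_0$ there is $n_1$, independent of the policy and the initial state, such that

$$\mathcal AZ(t)\le-c+2\Lambda\mathbf 1_{\mathcal E(t)},\qquad\mathcal E(t)=\{Q(t)\le H\}\cap\big(\{|x(t)|\le n_1\}\cup\mathcal V_{n_0}(t)\big).\tag{19}$$

The proof is in Appendix C. On the set $\{Q\le H,\ |x|\le n_1\}$, we have $Z\le Z^*:=n_1+NH+\chi(H)$. For the convex test functions used below, Taylor's formula gives

$$\mathcal Af(Z)\le f'(Z)\,\mathcal AZ+\frac{9\Lambda}2\operatorname*{ess\,sup}_{|y-Z|\le3}f''(y).\tag{20}$$

*Prove (i).* Fix $n_0$ and take $n>Z^*$. Let $f(0)=0$ and $f'(y)=\min\{1,(y/n-1)^+\}$. By (19) and (20),

$$\mathcal Af(Z)\le-c\,\mathbf 1_{\{Z\ge2n\}}+2\Lambda\mathbf 1_{\mathcal V_{n_0}(t)}+\frac{9\Lambda}{2n}.$$

Integrate over $[0,T]$, take expectations, and divide by $T$. Since $f\ge0$, letting $T\to\infty$ gives

$$c\,\overline{\mathbb P}(Z(t)\ge2n)\le2\Lambda\,\overline{\mathbb P}(\mathcal V_{n_0}(t))+\frac{9\Lambda}{2n}.$$

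Use (17), let $n\to\infty$, and then let $n_0\to\infty$. This proves (6) for any $C\ge2\Lambda/c$.

Suppose now that the left side of (6) is zero. We claim that

$$\pi(n):=\sup_{T>0}\frac1T\int_0^T\mathbb P(|x(t)|>n)\,dt\longrightarrow0 .$$

Given $\delta>0$, choose $n$ and $T_0$ so that the average is below $\delta$ for $T\ge T_0$. Since $|x(t)|\le|x(0)|+\Pi(T_0)$ for $t\le T_0$, increasing $n$ gives the same bound for $T<T_0$. This proves the claim.

Choose $a_k\uparrow\infty$ with $\pi(a_k)\le2^{-k}$. Then (3) holds with $f(y)=1+\sum_{k\ge1}\mathbf 1_{\{y>a_k\}}$.

*Prove (ii).* Now $\mathcal E(t)$ implies $Z(t)\le Z^*$. Let $\omega=c/(18\Lambda)$, so that $e^{3\omega}\le2$. By (19) and (20),

$$\mathcal Ae^{\omega Z}\le\omega e^{\omega Z}(\mathcal AZ+9\Lambda\omega)\le-\frac{\omega c}2e^{\omega Z}+2\Lambda\omega e^{\omega Z^*}.$$

Taking expectations and solving the resulting differential inequality gives

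$$\mathbb Ee^{\omega Z(t)}\le e^{\omega Z(0)-\omega ct/2}+\frac{4\Lambda}ce^{\omega Z^*}.$$

By (17), the moment bound holds with $\beta=\omega\eta^{N-1}$.

Until the state reaches $\{|x|\le n_1\}$, the drift of $Z$ is at most $-c$. Optional stopping bounds the mean hitting time by $Z(0)/c\le(|x(0)|+NH)/c$. Thus $C=\max\{2\Lambda,NH\}/c$ serves for both parts. ∎

### C. Proof of Lemma 3

*Proof:* We suppress $t$.

*General bounds.* Since $\chi(Q+1)-\chi(Q)\le\chi'(Q)+1/H$ and $\chi'(0)=0$,

$$\mathcal A\chi(Q)\le-2\Lambda\chi'(Q)+\Lambda\big(\chi'(Q)+1/H\big)=-\Lambda\chi'(Q)+c/2.\tag{21}$$

Also $\mathcal A\tilde L(x)\le\Lambda$. Hence we always have $\mathcal AZ\le\Lambda+c/2\le-c+2\Lambda$. If $Q>H$, then $\mathcal AZ\le-\Lambda+c/2\le-c$.

It remains to prove $\mathcal AZ\le-c$ when $Q\le H$, $|x|>n_1$, and $\mathcal V_{n_0}$ does not occur. By (U), we can choose $n_1\ge2(n_0+H)$ so that

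$$M_K(x)\ge\max\{4\mu_{\max}/\eta,\ KJ(8\psi H/\epsilon^2)\}\quad\text{whenever }|x|>n_1.\tag{22}$$

*Control the observed state.* We have $\tau\le D_K(x)$. Right derivatives of concave functions are right-continuous, so $J$ is nondecreasing and left-continuous. Therefore

$$KJ(K\tau)\le M_K(x)\quad\text{if }\tau>0.\tag{23}$$

Let $j$ attain the maximum defining $M_K(x)$. If $\tau>0$, then (23) and $M_K(x)>0$ give $U_j'(1/(K\tau))<U_j'(K/x_j)$, and hence $\tau<x_j/K^2$. In all cases, $2\Lambda\tau\le|x|/2$.

By (18), $|\hat x|\ge|x|/2-H>n_0$. Since $\mathcal V_{n_0}$ does not occur, it follows that $W(\hat x,\phi)\ge W(\hat x,\nu)$.

Lemma 2 now applies to every $z\in x+(0,H)^N$, with $r=2\Lambda\tau+2H$. If $\Lambda\tau\ge H$, then $2\psi r/\epsilon^2\le K\tau$. Otherwise $r\le4H$. Using (23) in the first case and (22) in the second, we obtain

$$J(2\psi r/\epsilon^2)\le M_K(x)/K.\tag{24}$$

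*Bound the drift at each point of the cube.* Put $v_i=\lambda_i-\mu_i\phi_i\mathbf 1_{\{x_i\ge1\}}$, so that $|v|\le\Lambda$. Fix $z$ in the cube and write $m=m(z)$. Since $z\succeq x$ and $\sigma_i\le K$,

$$m\ge M_K(x)/\mu_{\max}\ge4/\eta .$$

By (16), (24), and $\psi\mu_{\max}\le\Lambda$, the last term of (15) is at most $\eta\Lambda m/2$. Also, $\epsilon\sum_ip_i\ge\epsilon\mu_{\min}(m-1)=4\eta\Lambda(m-1)$. Thus

$$\sum_ig_i(z_i)v_i\le\Lambda-4\eta\Lambda(m-1)+\frac{\eta\Lambda m}2\le2\Lambda-\frac72\eta\Lambda m\le-3\eta\Lambda m .$$

By (10), for almost every $z$ in the cube,

$$\nabla L(z)\cdot v\le a(z)(-3\eta\Lambda+\eta\Lambda)\le-2c.\tag{25}$$

*Average over the cube.* Let $q_i(y)$ be the average of $\partial_iL$ over $y+(0,H)^N$. Whenever $x\pm e_i\succeq0$,

$$\tilde L(x\pm e_i)-\tilde L(x)=\pm\int_0^1q_i(x\pm se_i)\,ds .$$

Since $0\le\partial_iL\le1$, shifting the cube by at most one in a coordinate direction changes $q_i$ by at most $1/H$. Therefore (25) gives

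$$\mathcal A\tilde L(x)\le\sum_iq_i(x)v_i+\Lambda/H\le-3c/2 .$$

Adding (21) yields $\mathcal AZ\le-c$. ∎

### D. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1:* Fix $\nu^0\in\mathcal R$ with $\nu^0\succ0$. If $u$ maximizes $W(x,\cdot)$ over $\gamma\mathcal R$, then $u+(1-\gamma)\nu^0\in\mathcal R$. By concavity,

$$\Gamma_\gamma(x)\ge(1-\gamma)\sum_{i:x_i\ge1}\nu_i^0\,U_i'(\psi/x_i)\longrightarrow\infty\quad\text{as }|x|\to\infty.\tag{26}$$

Together with $D_K(x)\to\infty$, this proves the assertions about bounded gaps and delays.

Given $\rho\in\check{\mathcal R}$, choose $\gamma<1$ and $\nu\in\gamma\mathcal R$ with $\rho\prec\nu$. Then $\Delta(x,\nu)\ge\Gamma_\gamma(x)$. Take $K$ from Theorem 1.

Under G1, the first event in (5) is empty for large $n$. Under G2, its time-averaged probability is at most

$$\overline{\mathbb P}\Big(\Delta(t)>\inf_{|x|>n}\Gamma_\gamma(x)\Big),$$

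which tends to zero by (26). Conditions T1 and T2 control the second event in the same way, using $D_K(x)\to\infty$. Since $\overline{\mathbb P}$ is subadditive, Theorem 1 applies. ∎

*Proof of Proposition 1:* (a) Fix $\gamma\in(0,1)$ and put $\delta=\min\{1,(1-\gamma)/\Theta\}$. For $0<z\le\psi$,

$$U_i(z)-U_i(\gamma z)\ge(1-\gamma)zU_i'(z)\ge\delta|U_i(z)|.$$

If $U_i(0)$ is finite, then $zU_i'(z)\le U_i(z)-U_i(0)\to0$ as $z\downarrow0$, and the hypothesis forces $U_i(0)=0$. In that case the inequality between the outer terms also holds at $z=0$.

Let $\gamma v$ maximize $W(x,\cdot)$ over $\gamma\mathcal R$. Its utility is finite, so we may sum the inequality above to get

$$W(x,\gamma v)\le W(x,v)-\delta|W(x,v)|\le W^*(x)-\delta|W^*(x)|.$$

The last step holds because $y\mapsto y-\delta|y|$ is nondecreasing. Thus $\Gamma_\gamma\ge\delta|W^*|$, and (7) implies G1.

(b) Let $N=1$, $\mathcal R=[0,1]$, and $U(z)=\log(z/(1+z))$. This utility is smooth, negative, increasing, and concave. Moreover,

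$$U'(z)=\frac1{z(1+z)},\qquad\frac{zU''(z)}{U'(z)}=-1-\frac z{1+z}\ge-2,$$

so it satisfies Assumptions a)–d) of [6].

The constant allocation $\phi=1/2$ has

$$\Delta(x,\phi)=x\log\frac{2x+1}{x+1}\le x\log2,\qquad|W^*(x)|=x\log(x+1).$$

Hence (7) holds. For $\rho=3/4$, however, the system is an M/M/1 queue with utilization $3/2$, which is unstable. ∎

### E. Proof of Theorem 2

*Proof:* By Fatou's lemma, (3) fails whenever $|x(t)|\to\infty$ with positive probability.

(a) Choose $\nu\in\gamma\mathcal R$ with $\rho\prec\nu$. Since $\Gamma_\gamma(x)\le\Delta(x,\nu)$, stability follows from Theorem 1 as in the proof of Corollary 1.

For the converse, let the policy maximize $W(x(t),\cdot)$ over $\gamma\mathcal R$. If $\rho\notin\gamma\mathcal R$, there are a vector $a$ and a constant $\delta>0$ with $a\cdot(\rho-u)\ge\delta$ for all $u\in\gamma\mathcal R$. The vector of rates actually used belongs to $\gamma\mathcal R$ by coordinate-convexity. Hence $\sum_ia_ix_i(t)/\mu_i$ has drift at least $\delta$. Its jumps and jump intensity are bounded, so the strong law for martingales shows that it tends to infinity almost surely.

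(b) The stability assertion follows from Theorem 1 with the given $\nu$, because $\Gamma(x)\le\Delta(x,\nu)$.

For the converse, let $h(u)=u^{1-\alpha}/(1-\alpha)$, or $h(u)=\log u$ if $\alpha=1$. For $u\succ0$,

$$\Delta(x,u)=\Phi(x)+\sum_iw_ix_i^\alpha\big(h(\psi)-h(u_i)\big),\qquad\Phi(x)=\max_{v\in\mathcal R}\sum_{i:x_i>0}w_ix_i^\alpha\big(h(v_i)-h(\psi)\big).$$

The function $\Phi$ is finite, nonincreasing in each coordinate, and homogeneous of degree $\alpha$. These properties make it continuous on $(0,\infty)^N$.

Since $\rho\notin\mathcal S_\Gamma$, some $\xi\succeq0$ satisfies $\Delta(\xi,\rho)<\Gamma(\xi)$. Adding a small positive constant to every coordinate of $\xi$ does not increase $\Phi$, and it changes the other terms continuously. We may therefore assume $\xi\succ0$.

For small $s>0$, the vector $u$ with $u_i=\rho_i-s\xi_i/\mu_i$ is positive, belongs to $\mathcal R$, and satisfies $\Delta(\xi,u)<\Gamma(\xi)$. By continuity and homogeneity, $\Delta(x,u)<\Gamma(x)$ on the cone $\mathcal C\subset(0,\infty)^N$ generated by some ball $\{|x-\xi|\le\delta\}$.

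Let the policy use $u$ in $\mathcal C$ and an optimal allocation elsewhere. Start within distance $N$ of $n\xi$. Until it leaves $\mathcal C$, the state coincides with a random walk $X(t)$ of drift $s\xi$. By the strong law, with probability tending to one as $n\to\infty$,

$$|X(t)-(n+st)\xi|\le\delta(n+st)\quad\text{for all }t\ge0.$$

On this event, the state never leaves $\mathcal C$ and tends to infinity. ∎

### F. Proof of Theorem 3

*Proof:* We use the delay to make class 2 oscillate, so that most of the link is reserved for flows that have already left. Take

$$c_1=68K,\quad c_2=2Kc_1,\quad\lambda_1=\tfrac12,\quad\mu_1=\frac1{c_1},\quad\lambda_2=16Kc_2,\quad\mu_2=\frac{8\lambda_2}{c_2}.$$

Then $\rho_1/c_1=1/2$ and $\rho_2/c_2=1/8$. The policy always uses an exact maximizer for the observed state. It uses $(c_1,0)$ when $\hat x_2=0$.

*A property of the maximizer.* We claim that, for large $y$,

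$$1\le\hat x_1\le17y,\quad\hat x_2\ge Kc_2d(y)\quad\Longrightarrow\quad\phi_1\le c_1/4,\quad\phi_2\ge3c_2/4.\tag{27}$$

Put $p=U_1'(K/y)$, which is positive for large $y$. By (8), the slope of the objective in $\phi_2$ is at least $p/K$ throughout $[0,c_2]$. Hence the link is saturated. If $\phi_1>c_1/4=17K$, the left slope in $\phi_1$ is at most $p$. Moving a small fraction $s$ of the link from class 1 to class 2 would then gain at least $s(c_2/K-c_1)p>0$. This contradiction proves (27).

*The delay schedule.* Let $y_0$ be a large integer, and start from $x(0)=(2y_0,0)$. Define deterministic cycles $[t_k,t_{k+1})$ by

$$t_0=0,\qquad y_k=y_0+t_k/16,\qquad T_k=d(y_k),\qquad t_{k+1}=t_k+T_k .$$

The lengths $T_k$ are nondecreasing, and $1\le T_k\le y_k$. Each cycle has two phases.

- *Phase A* is the first eighth of cycle $k$. The controller is shown the value of $x_2$ at a time in the second half of the preceding cycle when $x_2$ was zero. In cycle $0$, it is shown $x_2(0)$.
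- *Phase B* is the rest of the cycle. The controller is shown $x_2(t_k+T_k/8)$.

If this prescription ever becomes impossible, or would violate $\tau_2(t)\le d(x_1(t))$, the policy switches permanently to zero delay. Thus the delay bound always holds.

*A favorable event.* Generate class-$i$ departures from an independent Poisson process of rate $\mu_ic_i$ with uniform marks in $[0,1]$. A point causes a departure if the class is nonempty and its mark is at most $\phi_i/c_i$.

Let $A(t)$ count class-1 arrivals. Let $Y(t)$ count all class-1 potential departures in phases A, together with those of mark at most $1/4$ in phases B. For $t$ in cycle $k$,

$$\mathbb EY(t)\le\frac{11t}{32}+\frac{T_k}8\le\frac{11t}{32}+\frac{y_0+t/16}8 .$$

Let $\mathcal G$ be the event that, for all $t\ge0$,

$$|A(t)-t/2|\le\frac{y_0}4+\frac t{64},\qquad Y(t)-\mathbb EY(t)\le\frac{y_0}4+\frac t{64}.$$

The process $Y$ is a unit Poisson process run on the deterministic clock $\mathbb EY(t)\le t$. The strong law therefore gives $\mathbb P(\mathcal G)\to1$ as $y_0\to\infty$.

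Let $\mathcal G_k$ be the event that the following three statements about class 2 hold.

1. At least $\lambda_2T_k/16$ flows arrive in phase A of cycle $k$.
2. At most $2\lambda_2T_k$ flows arrive in $[(t_k-T_k/2)^+,t_{k+1}]$.
3. More than $2\lambda_2T_k$ potential departures with mark at most $3/4$ occur in the second half of cycle $k$.

The three Poisson counts have means $\lambda_2T_k/8$, at most $3\lambda_2T_k/2$, and $3\lambda_2T_k$. Chernoff bounds give $\mathbb P(\mathcal G_k^c)\le3e^{-aT_k}$ for a constant $a>0$. Since $d(y)/\log y\to\infty$ and $y_k\ge y_0+k/16$, for large $y_0$ we have

$$\sum_k\mathbb P(\mathcal G_k^c)\le3\sum_k(y_0+k/16)^{-2},$$

which tends to zero as $y_0\to\infty$. Fix $y_0$ so large that $\mathcal G\cap\bigcap_k\mathcal G_k$ has positive probability.

*Behavior on this event.* We verify, by induction over jump times and phase boundaries, that the prescription is never abandoned, that $y_k\le x_1(t)\le17y_k$ in cycle $k$, and that the conclusion of (27) holds in every phase B.

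Suppose that these statements hold before a time $t$ in cycle $k$. At most $Y(t)$ class-1 flows have departed by time $t$. On $\mathcal G$, therefore,

$$x_1(t)\ge2y_0+A(t)-Y(t)\ge\frac{11}8y_0+\frac{15}{128}t\ge y_0+\frac t{16}\ge y_k,\tag{28}$$

and

$$x_1(t)\le3y_0+t\le3y_0+t_k+y_k\le17y_k .$$

The prescribed delay is at most $T_k=d(y_k)\le d(x_1(t))$, so it respects the bound.

Class 2 receives no service in phase A. By statement 1, the value shown in phase B is at least $\lambda_2T_k/16=Kc_2d(y_k)$. Hence (27) applies throughout phase B.

Finally, class 2 was empty at some time in $[(t_k-T_k/2)^+,t_k]$. If it stayed nonempty throughout the second half of cycle $k$, statements 2 and 3 would give more departures than arrivals since that time. This is impossible, so the zero needed for the next phase A exists.

The induction is complete, and (28) shows that $x_1(t)$ grows linearly with positive probability. ∎
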